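\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Iell}{\mathsf I_\ell}
\newcommand{\Irho}{\mathsf I_\rho}
\newcommand{\ft}{\mathrm{ft}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}

\title{A Variational Proof of the Four-Term Risk Law\\
for Mat\'ern Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanz-Alonso recently showed that the risk of optimally tuned Mat\'ern ridge
regression on a quasi-uniform periodic design is governed by the largest of
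four terms, uniformly in the lengthscales of the target and the kernel. We give
a short, self-contained proof of this theorem, including its fixed-ridge form.
The proof compares the estimator with three explicit competitors in its own
objective. These comparisons bound the bias and the variance from both sides,
with no need for Gram-matrix eigenvalue bounds, Fourier frames, resolvent
calculus, or a minimax lower bound. The companion interpolation and minimax
theorems follow with little extra work. The argument also determines the risk
when the target is more than twice as smooth as the kernel.
\end{abstract}

\section{Introduction}\label{sec:intro}

Classical error bounds for kernel methods absorb lengthscales into their
constants. They therefore do not say how many observations are needed before
the error starts to fall, or what is lost by choosing a kernel that is too
short. Sanz-Alonso \cite{SA} answered both questions for Mat\'ern kernel ridge
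regression (KRR) on the $d$-dimensional torus.

His answer involves a design of $N$ points with fill distance $h$, noise of
variance $\sigma^2$, a target class with radius $A$, smoothness $\beta$ and
lengthscale $\ell$, and a kernel with smoothness $\tau$ and lengthscale $\rho$.
Define the information levels
\begin{equation}\label{eq:info}
 \Iell:=\frac{A^2N\ell^d}{\sigma^2},\qquad
 \Irho:=\frac{A^2N\rho^d}{\sigma^2},
\end{equation}
both infinite if $\sigma=0$. The main theorem of \cite{SA} states that, for
$d/2<\beta\le2\tau$, the worst-case risk under the best ridge parameter has
order
\[
 A^2\Bigl[1\wedge\max\Bigl\{(h/\ell)^{2\beta},\,(h/\rho)^{4\tau},\,
 \Iell^{-2\beta/(2\beta+d)},\,\Irho^{-4\tau/(4\tau+d)}\Bigr\}\Bigr].
\]
We derive this law directly from the minimization problem that defines KRR.

\subsection{Contributions and proof ideas}

Theorems~\ref{thm:minimax}, \ref{thm:interp} and~\ref{thm:oracle} below are the
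three theorems of \cite{SA}, with no added hypothesis. The last is the
four-term law. Our contribution is the proof, together with the extension to
$\beta>2\tau$ in Corollary~\ref{cor:saturation}.

Given data, we construct a function $v$ of small $L^2$ norm whose objective
value is under control. It is a sum of disjoint bumps if the ridge is weak,
and zero otherwise. Comparing the estimator with $v$ gives stability in a
Sobolev norm. If the data are samples of a trigonometric polynomial $p$,
comparing the estimator with $p$ bounds its error from above. If $p$ is a
single Fourier mode, a short step from $p$ toward $v$ lowers the objective by a
definite amount. The minimizer must do at least as well, so it has to shrink
that mode. This bounds the error from below.

The third comparison is the main simplification. It gives the target and kernel
bias lower bounds at once, with or without ridge. In \cite{SA} these require a
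null function, a finite-exclusion Fourier frame, a leakage estimate, and two
rank-one resolvent computations. The first two comparisons, read one Fourier
coefficient at a time, give both variance bounds. Finally, each sublevel set of
the resulting risk profile is an interval with two lower and two upper
constraints, and the four terms come from the four pairs of constraints.

Altogether, five short lemmas replace the fourteen auxiliary results behind the
oracle theorem in \cite{SA}, and the cases $\rho\le\ell$ and $\rho\ge\ell$ are
never separated. We take for granted only Parseval's identity, the embedding of
$H^s$ in the bounded continuous functions for $s>d/2$, and the closed formula
for KRR.

\subsection{Relation to prior work}

The only earlier proof of the four-term law that we know is the one in
\cite{SA}. We use none of its lemmas, but we keep several of its ideas: the
effective resolution $r$, the splitting of the target at frequency $1/r$, the
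use of a stability bound and a source bound on the two pieces, the test
frequencies $0$, $1/\ell$ and $1/r$, and the counting of transmitted modes in
the variance. Our minimax lower bound, which the oracle theorem no longer
needs, follows the same standard route as \cite{SA}, through a null function
and Assouad's method \cite{Tsy}.

Sampling inequalities like Lemma~\ref{lem:sampling}, and their application to
penalized least squares, are classical \cite{Utr,NWW,WR,ALT}. Our proof of that
lemma is a version of the local oscillation method of irregular sampling
\cite{FG}. The second comparison is a penalized form of Schaback's
rate-doubling argument \cite{Sch}; see also \cite{KSW}.

The closest precedent for the third comparison is due to Rakhlin and Zhai
\cite{RZ}. For very narrow Laplace kernels, they exhibit an interpolant of
small norm and conclude that the minimum-norm interpolant is too small in $L^2$
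to be near the target. Bump competitors also appear in \cite{KSNM}. The
argument of \cite{RZ} detects an error of order one. Moving only part of the
way toward the competitor is what gives the sharp small error here.

Saturation at a fixed lengthscale is studied in \cite{LZL,Wen,WS}. Mu, Xiong,
and Shen \cite{MXS} allow a varying lengthscale, and characterize consistency
at the design points for product exponential kernels on grids.

\subsection{Organization}

Section~\ref{sec:setting} introduces the notation and Section~\ref{sec:main}
contains the statements. All proofs are in Section~\ref{sec:proofs}.
Section~\ref{sec:discussion} records where each assumption enters.

\section{Model and assumptions}\label{sec:setting}

\subsection{Observations and Mat\'ern regression}

The data are $y_i=f(x_i)+\xi_i$, $1\le i\le N$. Here $f$ is a real function on
$\T^d=(\R/\Z)^d$, the sites $x_i$ are distinct, and the $\xi_i$ are independent
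$\mathcal N(0,\sigma^2)$ variables with $\sigma\ge0$. For $z\in\C^N$ put
$\norm z_N^2:=N^{-1}\sum_i|z_i|^2$. A function written in place of a data
vector stands for its vector of samples.

Let $e_k(x):=e^{2\pi ik\cdot x}$ and
$u_k^\ft:=\int_{\T^d}u\,\overline{e_k}$ for $k\in\Z^d$. For $s\ge0$ and $t>0$,
set
\[
 \norm u_{s,t}^2:=\sum_k\bigl(1+(2\pi t|k|)^2\bigr)^s|u_k^\ft|^2,
 \qquad
 |u|_s^2:=\sum_k(2\pi|k|)^{2s}|u_k^\ft|^2.
\]
Then $\norm u_{s,t}\asymp\norm u_2+t^s|u|_s$, uniformly in $t$.

Fix $\tau>d/2$ and $0<\rho\le1$. The Mat\'ern kernel $K$ has Fourier
coefficients $\rho^d(1+(2\pi\rho|k|)^2)^{-\tau}$, so its squared reproducing
kernel norm is $\rho^{-d}\norm\cdot_{\tau,\rho}^2$. With
$\eta:=\lambda/\rho^d$, the KRR estimator for $\lambda>0$ is
$\widehat f_{\lambda,\rho}=Q_\eta y$, where
\begin{equation}\label{eq:krr}
 Q_\eta z:=\operatorname*{arg\,min}_{u\in H^\tau(\T^d)}
 \bigl\{\norm{z-u}_N^2+\eta\norm u_{\tau,\rho}^2\bigr\}.
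\end{equation}
For $\lambda=0$ it is the minimum-norm interpolant $Q_0y$. In both cases
\begin{equation}\label{eq:formula}
 Q_\eta z=\sum_j\alpha_jK(\cdot-x_j),\qquad
 \alpha=(\mathbf K+N\lambda I)^{-1}z,
\end{equation}
where $\mathbf K=[K(x_i-x_j)]$ is positive definite because all Fourier
coefficients of $K$ are positive. We allow complex $z$ and $u$. The objective
then splits into real and imaginary parts, and \eqref{eq:formula} remains
valid.

\subsection{Target class and design geometry}

For $\beta>d/2$, $A>0$ and $0<\ell\le1$, the class $\cF=\cF_\beta(A,\ell)$
consists of the real functions with $\norm f_{\beta,\ell}\le A$. Its members
satisfy $\norm f_2\le A$ and $|f|_\beta\le A\ell^{-\beta}$.

Let $h:=\sup_x\min_i\dist(x,x_i)$ and
$q:=\frac12\min_{i\ne j}\dist(x_i,x_j)$. We assume throughout that
\[
 h\le h_0:=1/4,\qquad h/q\le\bar\gamma,
\]
where $\bar\gamma\ge1$ is fixed. All constants, including those implicit in
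$\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d,\beta,\tau,\bar\gamma$,
and on the index $s$ when one appears.

Partition $\T^d$ into Voronoi cells $V_i$. The cell $V_i$ contains the open
ball $B(x_i,h/\bar\gamma)$ and lies in the closed ball of radius $h$ about
$x_i$. The volumes of the cells sum to one, so
\begin{equation}\label{eq:cells}
 |V_i|\asymp h^d\asymp N^{-1}.
\end{equation}

\section{Main results}\label{sec:main}

The assumptions of Section~\ref{sec:setting} are in force in every statement.

\subsection{The minimax benchmark}

Let $R^\star:=\inf_{\widehat f}\sup_{f\in\cF}\E_f\norm{\widehat f-f}_2^2$,
where the infimum runs over all estimators.

\begin{theorem}[Minimax risk; {\cite[Theorem~3.1]{SA}}]\label{thm:minimax}
We have
\[
 R^\star\asymp A^2\Bigl[1\wedge\max\Bigl\{(h/\ell)^{2\beta},\,
 \Iell^{-2\beta/(2\beta+d)}\Bigr\}\Bigr].
\]
\end{theorem}

\subsection{Mat\'ern interpolation}

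Interpolation adds a second geometric term, which depends on the kernel.

\begin{theorem}[Interpolation error;
{\cite[Theorem~3.2, Proposition~3.3]{SA}}]\label{thm:interp}
If $\beta\le2\tau$ and $h\le\ell\wedge\rho$, then
\[
 \sup_{f\in\cF}\norm{f-Q_0f}_2^2\asymp
 A^2\max\bigl\{(h/\ell)^{2\beta},(h/\rho)^{4\tau}\bigr\}.
\]
Moreover, $\norm{f-Q_0f}_2^2\gtrsim A^2(h/\rho)^{4\tau}$ for a sine or cosine
$f$ with $\norm f_{\beta,\ell}=A$ whose frequency satisfies
$1\le\ell|k|\le2$.
\end{theorem}

\subsection{The four-term KRR oracle}

Define the fixed-ridge risk, the oracle risk, and the effective resolution by
\[
 R(\lambda):=\sup_{f\in\cF}\E_f\norm{\widehat f_{\lambda,\rho}-f}_2^2,\qquad
 R_\rho^{\mathrm{or}}:=A^2\wedge\inf_{\lambda\ge0}R(\lambda),\qquad
 r:=\max\{h,\rho\eta^{1/(2\tau)}\}.
\]
The cap $A^2$ is the risk of the zero estimator.

\begin{theorem}[Four-term law; {\cite[Theorem~3.4]{SA}}]\label{thm:oracle}
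If $\beta\le2\tau$, then
\begin{equation}\label{eq:oracle}
 R_\rho^{\mathrm{or}}\asymp
 A^2\Bigl[1\wedge\max\Bigl\{(h/\ell)^{2\beta},\,(h/\rho)^{4\tau},\,
 \Iell^{-2\beta/(2\beta+d)},\,\Irho^{-4\tau/(4\tau+d)}\Bigr\}\Bigr].
\end{equation}
In addition, there is a constant $c_0>0$ such that every $\lambda\ge0$ with
$r\le\min\{\ell,c_0\rho\}$ satisfies
\begin{equation}\label{eq:fixed}
 R(\lambda)\asymp A^2(r/\ell)^{2\beta}+A^2(r/\rho)^{4\tau}
 +\frac{\sigma^2}{Nr^d}.
\end{equation}
\end{theorem}

Smoother targets are not treated in \cite{SA}. The next result shows that KRR
gains nothing from their extra smoothness, at any pair of lengthscales.

\begin{corollary}[Saturation]\label{cor:saturation}
If $\beta>2\tau$, the equivalences in Theorems~\ref{thm:interp}
and~\ref{thm:oracle} hold with $2\tau$ in place of $\beta$ on their right-hand
sides.
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

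The table lists the three competitors and the bounds to which each contributes.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Competitor & Bias & Variance\\
\midrule
bumps or zero, $v$ & upper bound, high frequencies & upper bound\\
the target, $p$ & upper bound, low frequencies & lower bound\\
$(1-t)p+tv$ & both lower bounds & not used\\
\bottomrule
\end{tabular}
\end{center}
Section~\ref{sec:prelim} carries out the comparisons. Section~\ref{sec:bias}
deduces the bias and Section~\ref{sec:oracle} the variance and the oracle
theorem. The minimax theorem comes last, because its upper bound is a special
case of the oracle theorem.

\subsection{Preliminary estimates}\label{sec:prelim}

The first two lemmas contain everything that we need to know about the design.

\begin{lemma}[Sampling]\label{lem:sampling}
If $s>d/2$ and $u\in H^s(\T^d)$, then
\[
 \norm u_N+h^s|u|_s\asymp\norm u_2+h^s|u|_s.
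\]
\end{lemma}

\begin{proof}
By density we may take $u$ to be a trigonometric polynomial. Let $\widetilde u$
equal $u(x_i)$ on $V_i$, so that $\norm{\widetilde u}_2\asymp\norm u_N$ by
\eqref{eq:cells}. By the triangle inequality, it suffices to prove
\begin{equation}\label{eq:osc}
 \norm{\widetilde u-u}_2^2\le\tfrac14\norm u_2^2+Ch^{2s}|u|_s^2.
\end{equation}
Fix $\chi\in C_c^\infty(\R^d)$ equal to one on the closed unit ball, and put
$\chi_\zeta(t):=\chi(t)(e^{2\pi i\zeta\cdot t}-1)$. The Sobolev embedding in
the variable $t\in\R^d$ gives
\[
 |\widetilde u(x)-u(x)|^2
 \le\sup_t\bigl|\chi(t)\bigl(u(x+ht)-u(x)\bigr)\bigr|^2
 \le C_s\Bigl\lVert\sum_ku_k^\ft e_k(x)\chi_{hk}\Bigr\rVert_{H^s(\R^d)}^2.
\]
The cross terms vanish on integration in $x$, leaving
\[
 \norm{\widetilde u-u}_2^2\le
 \sum_kC_s\norm{\chi_{hk}}_{H^s(\R^d)}^2\,|u_k^\ft|^2.
\]
The Fourier transform of $\chi_\zeta$ is $\chi^\ft(\cdot-\zeta)-\chi^\ft$, and
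$\chi^\ft$ is a Schwartz function. Hence $\norm{\chi_\zeta}_{H^s}$ is
$O((1+|\zeta|)^s)$ and tends to zero as $\zeta\to0$. It follows that
$C_s\norm{\chi_\zeta}_{H^s}^2\le\frac14+C|\zeta|^{2s}$ for all $\zeta$, which
proves \eqref{eq:osc}.
\end{proof}

\begin{lemma}[Bump interpolant]\label{lem:bump}
Every $z\in\C^N$ has a smooth interpolant $v$, real if $z$ is real, such that
\[
 \norm v_2\le\tfrac12\norm z_N,\qquad
 \norm v_{s,t}\lesssim(1\vee t/h)^s\norm z_N\quad(s\ge0,\ t>0).
\]
\end{lemma}

\begin{proof}
Take a real $\phi\in C_c^\infty(B(0,1/\bar\gamma))$ with $\phi(0)=1$. Since
$Nh^d\lesssim1$, we can choose $\phi$, depending only on $d$ and $\bar\gamma$,
so narrow that $Nh^d\norm\phi_{L^2(\R^d)}^2\le1/4$. Let
$v(x):=z_i\phi((x-x_i)/h)$ on $B(x_i,h/\bar\gamma)$, and let $v:=0$ outside
these disjoint balls. For each integer $n\ge0$,
\[
 \norm v_{2n,h}^2=\norm{(1-h^2\Delta)^nv}_2^2
 =Nh^d\,\norm{(1-\Delta)^n\phi}_{L^2(\R^d)}^2\,\norm z_N^2.
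\]
The case $n=0$ is the first bound. For the second, take $n=\lceil s/2\rceil$
and use $\norm v_{s,t}\le(1\vee t/h)^s\norm v_{2n,h}$.
\end{proof}

From now on fix $\eta\ge0$, write $Q:=Q_\eta$, and set
\[
 \varepsilon:=(1\wedge r/\rho)^{2\tau},\qquad
 b_k:=\varepsilon\bigl(1+(2\pi\rho|k|)^2\bigr)^\tau.
\]
We always have $b_k\le(1+(2\pi r|k|)^2)^\tau$, and
\begin{equation}\label{eq:b}
 b_k=\bigl((r/\rho)^2+(2\pi r|k|)^2\bigr)^\tau\qquad\text{if }r\le\rho.
\end{equation}
The next lemma shows that $b_k$ is the order of the error on the mode $e_k$,
provided that $r\le\rho$ and $|k|\le2/r$.

\begin{lemma}[Three comparisons]\label{lem:three}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] If $r\le\rho$, then
$\norm{Qz}_{\tau,r}\lesssim\norm z_N$ for all $z\in\C^N$.
\item[\textup{(b)}] If $r\le\rho$, then
$\norm{p-Qp}_2^2\lesssim\sum_kb_k^2|p_k^\ft|^2$ for all trigonometric
polynomials $p$.
\item[\textup{(c)}] For any value of $r$, if $|k|\le2/r$, then
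$\norm{e_k-Qe_k}_2\gtrsim b_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:formula}, $Q_\eta z\to Q_0z$ in $H^\tau$ as $\eta\downarrow0$,
while $r$ and $b_k$ are constant for small $\eta$. We may therefore assume
$\eta>0$. Multiplying \eqref{eq:krr} by $\varepsilon/\eta$, we see that $Qz$
minimizes
\[
 J_z(u):=\frac\varepsilon\eta\norm{z-u}_N^2+\sum_kb_k|u_k^\ft|^2.
\]
We record three properties of this functional. First, if $r\le\rho$, then
$\varepsilon\ge\eta$. Lemma~\ref{lem:sampling}, the inequality $h\le r$, and
\eqref{eq:b} then give
\begin{equation}\label{eq:coercive}
 \norm u_{\tau,r}^2\lesssim\norm u_N^2+r^{2\tau}|u|_\tau^2
 \lesssim\norm z_N^2+J_z(u).
\end{equation}
Second, for any value of $r$, each $z$ admits a function $v$ with
\begin{equation}\label{eq:competitor}
 \norm v_2\le\tfrac12\norm z_N,\qquad J_z(v)\lesssim\norm z_N^2.
\end{equation}
Indeed, if $r>h$, then $\varepsilon\le(r/\rho)^{2\tau}=\eta$ and we take $v=0$.
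If $r=h$, we take the bump interpolant, for which
$J_z(v)=\varepsilon\norm v_{\tau,\rho}^2\lesssim\norm z_N^2$. Third, expanding
the square gives
\begin{equation}\label{eq:expand}
 J_p(p-w)=J_p(p)-2\Real\sum_kb_k\overline{p_k^\ft}\,w_k^\ft+J_0(w).
\end{equation}

\emph{(a) Comparison with $v$.}
Apply \eqref{eq:coercive} to $u=Qz$ and use
$J_z(Qz)\le J_z(v)\lesssim\norm z_N^2$.

\emph{(b) Comparison with $p$.}
Let $w:=p-Qp$, so that $J_p(p-w)\le J_p(p)$. By \eqref{eq:coercive} with $z=0$,
then \eqref{eq:expand} and Cauchy--Schwarz,
\[
 \norm w_2^2\lesssim J_0(w)\le
 2\Bigl(\sum_kb_k^2|p_k^\ft|^2\Bigr)^{1/2}\norm w_2.
\]

\emph{(c) Comparison with a step from $p$ toward $v$.}
Let $p:=e_k$, so that $\norm p_N=1$ and $J_p(p)=b_k\lesssim1$. Take $v$ from
\eqref{eq:competitor} for the samples of $p$, and put $w:=p-v$. Then
\[
 \Real w_k^\ft\ge1-\norm v_2\ge\tfrac12,\qquad
 J_0(w)\le2J_p(v)+2b_k\le C_1
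\]
for a constant $C_1$. Write $\theta:=(Qp)_k^\ft$. By minimality and
\eqref{eq:expand}, every $t\ge0$ satisfies
\[
 b_k|\theta|^2\le J_p(Qp)\le J_p(p-tw)\le b_k-tb_k+C_1t^2.
\]
The choice $t=b_k/(2C_1)$ gives $|\theta|^2\le1-b_k/(4C_1)$. Hence
$\norm{p-Qp}_2\ge1-|\theta|\ge b_k/(8C_1)$.
\end{proof}

\subsection{Proof of the interpolation theorem}\label{sec:bias}

We determine the worst-case bias
$\mathsf B:=\sup_{f\in\cF}\norm{f-Qf}_2$ for general $\eta\ge0$.
Interpolation is the case $\eta=0$.

\begin{lemma}[Bias]\label{lem:bias}
Let $\beta\le2\tau$. If $r\le\ell\wedge\rho$, then
$\mathsf B\asymp A(r/\ell)^\beta+A(r/\rho)^{2\tau}$. Otherwise
$\mathsf B\gtrsim A$.
\end{lemma}

\begin{proof}
\emph{Upper bound.}
Let $r\le\rho$ and split $f\in\cF$ as $f=p+g$, where $p$ carries the
frequencies $|k|\le1/r$. Then $\norm g_2\le r^\beta|f|_\beta$. By
Lemma~\ref{lem:three}(a) and Lemma~\ref{lem:sampling},
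\[
 \norm{g-Qg}_2\lesssim\norm g_2+\norm g_N
 \lesssim\norm g_2+h^\beta|g|_\beta\lesssim r^\beta|f|_\beta.
\]
For $r|k|\le1$, \eqref{eq:b} and $\beta\le2\tau$ give
$b_k\lesssim(r/\rho)^{2\tau}+(r|k|)^\beta$. Lemma~\ref{lem:three}(b) therefore
yields
\[
 \norm{p-Qp}_2\lesssim(r/\rho)^{2\tau}\norm f_2+r^\beta|f|_\beta.
\]
Add the two bounds and use $\norm f_2\le A$ and
$|f|_\beta\le A\ell^{-\beta}$.

\emph{Lower bound.}
Since $Q$ maps real data to real functions, for $k\ne0$ the squared error on
$e_k$ is the average of the squared errors on $\sqrt2\cos(2\pi k\cdot x)$ and
$\sqrt2\sin(2\pi k\cdot x)$. Take the one with the larger error, or the
constant if $k=0$, and scale it to a function $f^{(k)}$ with
$\norm{f^{(k)}}_{\beta,\ell}=A$. By Lemma~\ref{lem:three}(c),
\begin{equation}\label{eq:mode}
 \mathsf B\ge\norm{f^{(k)}-Qf^{(k)}}_2\gtrsim
 \frac{A\,b_k}{(1+\ell|k|)^\beta},\qquad|k|\le2/r.
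\end{equation}
Taking $k=0$ gives $\mathsf B\gtrsim A(1\wedge r/\rho)^{2\tau}$. If $r\le\rho$,
we may also take $k=(\lceil1/r\rceil,0,\dots,0)$. Then $1\le r|k|\le2$ and
$b_k\ge1$, so $\mathsf B\gtrsim A(1\wedge r/\ell)^\beta$. These two bounds
cover all cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Apply Lemma~\ref{lem:bias} with $\eta=0$, so that $r=h$. For the last
assertion, use \eqref{eq:mode} with $k=(\lceil1/\ell\rceil,0,\dots,0)$. This
frequency satisfies $1/\ell\le|k|\le2/\ell\le2/h$ and
$b_k\ge(h/\rho)^{2\tau}$.
\end{proof}

\subsection{Proof of the KRR oracle theorem}\label{sec:oracle}

It remains to compute the variance and to optimize over $r$.

\begin{lemma}[Variance]\label{lem:variance}
There is a constant $c_0\in(0,1]$ such that
$\E\norm{Q\xi}_2^2\asymp\sigma^2/(Nr^d)$ whenever $r\le c_0\rho$.
\end{lemma}

\begin{proof}
Let $n_k:=\sup\{|(Qz)_k^\ft|:\norm z_N=1\}$. If we write
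$(Qz)_k^\ft=\sum_ia_iz_i$, then $n_k^2=N\sum_i|a_i|^2$ and
$\E|(Q\xi)_k^\ft|^2=\sigma^2\sum_i|a_i|^2$. By Parseval,
\[
 \E\norm{Q\xi}_2^2=\frac{\sigma^2}N\sum_kn_k^2.
\]
Lemma~\ref{lem:three}(a) gives $n_k^2\lesssim(1+(2\pi r|k|)^2)^{-\tau}$. Since
$2\tau>d$ and $r\le1$, the sum is $\lesssim r^{-d}$.

Conversely, the choice $z=e_k$ and Lemma~\ref{lem:three}(b) give
$n_k\ge1-\norm{e_k-Qe_k}_2\ge1-Cb_k$. If $c_0$ is small enough, \eqref{eq:b}
shows that $n_k\ge1/2$ whenever $r\le c_0\rho$ and $|k|\le c_0/r$. There are
$\gtrsim r^{-d}$ such frequencies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The noise is centered and $Q$ is linear, so
$R(\lambda)=\mathsf B^2+\E\norm{Q\xi}_2^2$. Lemmas~\ref{lem:bias}
and~\ref{lem:variance} now give \eqref{eq:fixed}.

Put $\nu:=\sigma^2/(A^2N)=\ell^d/\Iell=\rho^d/\Irho$ and
\[
 \Psi(r):=\max\bigl\{(r/\ell)^{2\beta},\,(r/\rho)^{4\tau},\,\nu r^{-d}\bigr\}.
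\]
If $r>\min\{\ell,c_0\rho\}$, then $\Psi(r)\gtrsim1$, and
$R(\lambda)\gtrsim A^2$ by Lemma~\ref{lem:bias}. Together with
\eqref{eq:fixed}, this shows that
\begin{equation}\label{eq:capped}
 A^2\wedge R(\lambda)\asymp A^2\bigl(1\wedge\Psi(r)\bigr)
 \qquad\text{for every }\lambda\ge0.
\end{equation}
As $\lambda$ runs through $[0,\infty)$, the resolution $r$ runs through
$[h,\infty)$. For $m>0$, the conditions $r\ge h$ and $\Psi(r)\le m$ say exactly
that
\[
 \max\bigl\{h,\,(\nu/m)^{1/d}\bigr\}\le r\le
 \min\bigl\{\ell m^{1/(2\beta)},\,\rho m^{1/(4\tau)}\bigr\}.
\]
Such an $r$ exists if and only if each entry on the left is at most each entry
on the right. Solved for $m$, these four inequalities read
\[
 m\ge(h/\ell)^{2\beta},\quad m\ge(h/\rho)^{4\tau},\quad
 m\ge\Iell^{-2\beta/(2\beta+d)},\quad m\ge\Irho^{-4\tau/(4\tau+d)}.
\]
Thus $\inf_{r\ge h}\Psi(r)$ equals the maximum in \eqref{eq:oracle}. Taking the
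infimum over $\lambda$ in \eqref{eq:capped} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:saturation}]
The class enters the equivalences only through Lemma~\ref{lem:bias}, so it
suffices to prove that lemma with $(r/\ell)^{2\tau}$ in place of
$(r/\ell)^\beta$. The upper bound follows from
$\cF_\beta(A,\ell)\subset\cF_{2\tau}(A,\ell)$. The proof of the lower bound did
not use $\beta\le2\tau$. It supplies everything except
$\mathsf B\gtrsim A(r/\ell)^{2\tau}$ for $r\le\ell\wedge\rho$. For this, apply
\eqref{eq:mode} with $k=(\lceil1/\ell\rceil,0,\dots,0)$, where
$b_k\ge(r/\ell)^{2\tau}$ by \eqref{eq:b}.
\end{proof}

\subsection{Proof of the minimax theorem}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.}
Apply Theorem~\ref{thm:oracle} with $\tau=\beta$ and $\rho=\ell$. We have
$R^\star\le R_\rho^{\mathrm{or}}$, and after capping at one, each kernel term
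is at most the corresponding target term.

\emph{Geometric lower bound.}
Let $v$ be the bump interpolant of the constant $1$, and put $w:=1-v$. Then $w$
vanishes on the design, $\norm w_2\ge1/2$, and
$\norm w_{\beta,\ell}\lesssim(1\vee\ell/h)^\beta$. With
$g:=Aw/\norm w_{\beta,\ell}$, the targets $\pm g\in\cF$ produce the same data
law. Since $\norm{\widehat f-g}_2^2+\norm{\widehat f+g}_2^2\ge2\norm g_2^2$, we
obtain $R^\star\ge\norm g_2^2\gtrsim A^2(1\wedge h/\ell)^{2\beta}$.

\emph{Statistical lower bound.}
We may assume $\sigma>0$. Put $t:=\ell(1\vee\Iell)^{-1/(2\beta+d)}\le\ell$, and
let $\varphi_1,\dots,\varphi_M$ be the constant and the orthonormal sines and
cosines with frequencies $|k|\le1/t$. Then $M\asymp t^{-d}$ and
$|\varphi_j|\le\sqrt2$. Define $a>0$ by
\[
 Ma^2=A^2\bigl(1+(2\pi\ell/t)^2\bigr)^{-\beta}\asymp A^2(t/\ell)^{2\beta}.
\]
The function $f_\omega:=a\sum_j\omega_j\varphi_j$ belongs to $\cF$ for every
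$\omega\in\{\pm1\}^M$, and
$Na^2/\sigma^2\asymp\Iell(t/\ell)^{2\beta+d}\le1$.

Draw $\omega$ uniformly. Given the other signs, deciding $\omega_j$ means
testing between two Gaussians with covariance $\sigma^2I$ whose means are at
Euclidean distance $D\le2a\sqrt{2N}\lesssim\sigma$. The likelihood ratio test
is optimal, and it errs with probability
$\mathbb P\{\mathcal N(0,1)>D/(2\sigma)\}\gtrsim1$. Hence, for any estimator,
the sign of $\Real\int\widehat f\varphi_j$ differs from $\omega_j$ with
probability $\gtrsim1$. On that event the $j$th coefficient has squared error
at least $a^2$. By Bessel's inequality,
$R^\star\gtrsim Ma^2\asymp A^2\bigl(1\wedge\Iell^{-2\beta/(2\beta+d)}\bigr)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{One multiplier for both biases.}
For $r\le\rho$ and $|k|\le2/r$, Lemma~\ref{lem:three} says that
\[
 \norm{e_k-Qe_k}_2\asymp(r/\rho)^{2\tau}+(r|k|)^{2\tau},
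\]
even though KRR on a scattered design need not be diagonal in the Fourier
basis. Frequency zero produces the kernel bias, and frequency $1/r$ produces
the target bias. At fixed $r$, a longer kernel only decreases this expression,
which explains why long kernels cost nothing in risk.

\paragraph{Scope.}
Quasi-uniformity enters only through Lemmas~\ref{lem:sampling}
and~\ref{lem:bump}. Gaussianity is used only in the minimax lower bound, so
Theorem~\ref{thm:oracle} and Corollary~\ref{cor:saturation} hold for all
centered noise with covariance $\sigma^2I$. We do rely on a Fourier basis that
diagonalizes both the penalty and the target norm. We make no claim for domains
with boundary, for designs with unbounded mesh ratio, or for data-driven
tuning.

\end{document}
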